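# The identifiability threshold of contrastive and multi-context ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive independent component analysis (cICA) jointly decomposes the cumulant tensors of datasets that share only some of their patterns. The loadings of such a decomposition are not generic, which puts it outside the theory of generic identifiability. We show that, for every loading matrix and generic patterns, identifiability is governed by the fractional arboricity of the loadings. In order at least four, and with enough variables per dataset, we give a necessary and sufficient condition for local uniqueness. In order at least three, we prove uniqueness among all decompositions up to a threshold that is asymptotically sharp for $p$ variables and $o(p)$ datasets. The set of datasets containing each pattern is then identifiable too.

## 1. Introduction

When the same variables are measured in several contexts, some sources of variation occur in all contexts and others in only a few. Wang, Maraj, and Seigal model this for a foreground and a background dataset with contrastive ICA [WMS24]. They decompose two cumulant tensors jointly, and the patterns they find are meaningful when that decomposition is unique.

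Their general identifiability bound comes from decomposing the foreground cumulant alone, so the second dataset does not increase the number of identifiable patterns. They point out that existing results do not cover stacked tensors whose components occur in only some slices [WMS24, Remark 4.4]. The difficulty is that the *loadings*, the strengths of the patterns in each context, are not generic. Zeros are one cause. Another is that several sources may respond to a change of context in the same way.

We allow the loadings to be arbitrary. Suppose there are $R$ generic patterns in $p$ variables, observed through cumulants of order $d$. Put $N=\binom{p+d-1}{d}$ and $C=1200d^2$. Let $\alpha$ be the largest ratio between the size of a set of loading vectors and its rank. We prove two theorems.

- For $d\ge4$ and $R\le N/C$, the decomposition is locally unique **if and only if** $(p-1)\alpha+R\le N$ (Theorem 3.3). For $d=3$, and for larger $R$, the same criterion holds up to rounding $\alpha$.
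- For $d\ge 3$, the decomposition is **unique** if $(p-1)\alpha+CR\le N$ (Theorem 4.1). Competing decompositions may have any loadings.

With $o(p)$ contexts, uniqueness therefore has a sharp threshold at $\alpha=(1+o(1))N/p$. For cICA this allows up to $(1-o(1))p^3/12$ patterns, twice the general bound of [WMS24]. The range includes models in which neither cumulant is identifiable by itself.

Section 2 sets up the model. Sections 3 and 4 treat local and global uniqueness, and Section 5 applies the results to cICA. Detailed proofs of the two theorems are in the Appendix.

## 2. From contrastive ICA to arbitrary loadings

In context $j\in[m]$ we observe $A\mathbf z^{(j)}$, where $\mathbf z^{(j)}$ has $R$ independent entries. The columns $a_1,\dots,a_R$ of $A$ are the patterns. The $d$-th cumulant in context $j$ is $\sum_i\lambda_{ji}a_i^{\otimes d}$, where $\lambda_{ji}$ is the $d$-th cumulant of $z_i^{(j)}$. An absent source has $\lambda_{ji}=0$.

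Let $V=\mathbb C^p$. We view symmetric tensors as polynomials, so $a^{\otimes d}=a^d\in S^dV$. Stacking the cumulants gives
$$T=\sum_{i=1}^R\lambda_i\otimes a_i^d\in\mathbb C^m\otimes S^dV.\tag{1}$$
The vectors $\lambda_i$, assumed nonzero, are the columns of the loading matrix $\Lambda$. Its *fractional arboricity* is
$$\alpha=\alpha(\Lambda)=\max_{\emptyset\ne I\subseteq[R]}\frac{|I|}{\dim\operatorname{Span}\{\lambda_i:i\in I\}}.$$
It satisfies $R/m\le\alpha\le R$.

We call (1) *unique* if every expression of $T$ as a sum of at most $R$ terms $\mu\otimes b^d$ has the same terms, up to order. We call it *locally unique* if no other nearby $R$-tuple of such terms has sum $T$. We call it *regular* if the tangent spaces
$$\mathbb C^m\otimes a_i^d+\lambda_i\otimes a_i^{d-1}V,$$
each of dimension $m+p-1$, are linearly independent. Regularity implies local uniqueness.

A statement holds for *generic* $A$ if it holds outside a proper algebraic subset, which may depend on $\Lambda$. It then holds for almost every real $A$. Throughout,
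$$d\ge3,\qquad p\ge7,\qquad N_{q,e}=\binom{q+e-1}{e},\qquad N=N_{p,d},\qquad C=1200d^2.$$
A set of indices is *independent* if its loadings are. For $X\subseteq[R]$ and a subspace $L\subseteq\mathbb C^m$, we write $X_L=\{i\in X:\lambda_i\in L\}$.

### 2.1. Related Work

For one context, local and global uniqueness are settled in [AH95] and [COV17]. Applied to one linear combination of the slices, these give uniqueness of (1) for $R<N/p$. This is essentially the bound of [WMS24, Proposition 4.2]. Proportional cICA is treated in [WMS24, Proposition 4.3].

For generic loadings, (1) is a generic point on a secant variety of a Segre–Veronese variety. Regularity is known for $R\le m\lfloor N/(m+p-1)\rfloor$ [BCC11, ABGO24], and uniqueness holds with one term fewer [ABGO24, MM24]. For those loadings, this uniqueness bound is better than ours. The arguments compare tangent spaces at a generic point of the secant variety, and do not apply to a prescribed $\Lambda$.

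Criteria of Kruskal type apply to prescribed factors [Kru77, LP23]. For $d=4$ and bounded $m$ they reach $O(p^2)$ terms, whereas the threshold has order $p^3$. Coupled decompositions with common and individual components are studied in [BUBA24], assuming that one dataset has a unique decomposition by itself. Multi-context PCA [WBP+26] concerns the order $d=2$. We know of no earlier sharp threshold for arbitrary loadings.

Our local proofs combine matroid partition with collisions of points and the differential Horace method of [AH95]. In the global proof, the step from a large variety to a large linear space on which a cubic vanishes resembles the tangent space argument of [CM22]. Counting with transcendence degrees is also used for generic rank additivity in [Gen27].

### 2.2. Tools

We use the following results.

**(AH)** [AH95] If $q\ge6$, $e\ge3$ and $kq\le N_{q,e}$, then the spaces $a^{e-1}\mathbb C^q$ at $k$ generic points $a\in\mathbb C^q$ are independent.

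**(COV)** [COV17, Theorem 1.1] If $m=1$, $p\ge7$ and $R<N/p$, then (1) is unique for generic $A$.

**(LP)** [LP23, Theorem 4] Consider at least two nonzero product tensors of order three, whose factors span spaces of dimensions $d_1,d_2,d_3$. If the tensors span a space of dimension at most $\sum_j(d_j-1)$, they split into two nonempty families with independent spans.

**(Union)** [Edm65; Oxl11, §11.3] Given matroids on $E$ with rank functions $r_1,\dots,r_k$, the largest union of one independent set from each has size $\min_{X\subseteq E}\big(|E\setminus X|+\sum_jr_j(X)\big)$. In particular, $[R]$ can be partitioned into $k$ independent sets exactly when $\alpha\le k$. We call the parts *classes*, and allow them to be empty.

**(Rado)** [Rad42; Oxl11, §11.2] Let $Y_i$, $i\in E$, be irreducible varieties in a vector space, with spans $U_i$. Generic vectors $y_i\in Y_i$ span a space of dimension $\min_{X\subseteq E}\big(|E\setminus X|+\dim\sum_{i\in X}U_i\big)$. This is Rado's transversal theorem, applied to finite spanning subsets of the $Y_i$.

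We can also discard unnecessary contexts.

**Lemma 2.1.** *Let $\beta\ge\alpha(\Lambda)$, let $m'=\lceil R/\beta\rceil$, and let $\pi:\mathbb C^m\to\mathbb C^{m'}$ be a generic linear map. Then $\alpha(\pi\Lambda)\le\beta$. Suppose the $a_i^d$ are independent. If the decomposition with loadings $\pi\Lambda$ is regular, or unique, then so is (1).*

*Proof.* A set of rank $s$ has rank $\min(s,m')$ after projection, which gives the first claim.

Suppose $\sum_i(\xi_i\otimes a_i^d+\lambda_i\otimes a_i^{d-1}v_i)=0$. Regularity after projection forces $v_i\in\mathbb Ca_i$. Each summand then vanishes, because the $a_i^d$ are independent.

Similarly, uniqueness after projection forces any decomposition of $T$ with at most $R$ terms to use the patterns $a_i$. Independence then determines its loadings. ∎

## 3. Local identifiability

### 3.1. The obstruction

**Proposition 3.1.** *If $(p-1)\alpha+R>N$, then (1) is not locally unique. If $\Lambda$ is real and $p\alpha>N$, then for generic real $A$ there are infinitely many real decompositions, even with $\Lambda$ held fixed.*

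*Proof.* Let $I$ attain $\alpha$, and let $L$ be the span of its loadings. Vary every loading within $\lambda_i+L$. For $i\in I$, vary $a_i$ within an affine hyperplane that misses the origin. This family has dimension
$$(p-1)|I|+R\dim L>N\dim L,$$
and its sums lie in $T+L\otimes S^dV$. So the fiber over $T$ has positive dimension at the given decomposition.

For the second claim, vary only the vectors $a_i\in\mathbb R^p$ with $i\in I$. This gives a map from dimension $p|I|$ to the smaller dimension $N\dim L$. It has constant rank near a generic point, so its real fibers there have positive dimension. ∎

### 3.2. Regularity

The obstruction is sharp up to rounding, for any number of contexts.

**Proposition 3.2.** *Let $q\ge6$, $e\ge3$ and $\lambda_1,\dots,\lambda_s\in\mathbb C^m$. Let $X\subseteq[s]$ be a union of $k$ independent sets, with $(q-1)k+s\le N_{q,e}$. For generic $a_i\in\mathbb C^q$,*
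$$\dim\Big(\sum_{i\in[s]}\mathbb C^m\otimes a_i^e+\sum_{i\in X}\lambda_i\otimes a_i^{e-1}\mathbb C^q\Big)=ms+(q-1)|X|.\tag{2}$$
*In particular, (1) is regular for generic $A$ whenever $(p-1)\lceil\alpha\rceil+R\le N$.*

*Proof.* The upper bound is clear. Decreasing $k$ if necessary, partition $X$ into $k$ nonempty classes. Let class $c$ have size $s_c$ and span $L_c$. Choose generic polynomial curves $\gamma_c:\mathbb C\to\mathbb C^q$ of degree $N_{q,e}$, and put $x_c=\gamma_c^e$. Define
$$P_c=\operatorname{Span}\{x_c^{(j)}(0):0\le j<s_c\},\qquad Q_c=\gamma_c(0)^{e-1}\mathbb C^q+\operatorname{Span}\{x_c^{(j)}(0):2\le j\le s_c\}.$$
We claim that the $Q_c$ are independent, of dimensions $q-1+s_c$.

The spaces $\gamma_c(0)^{e-1}\mathbb C^q$ are independent by (AH). Add the derivatives one at a time, in increasing order on each curve. Suppose the first dependent vector is $x^{(j)}(0)$, on the curve $\gamma$. Fix the other curves, and let $U_\gamma$ be the span of the earlier vectors. It is a proper subspace of $S^e\mathbb C^q$. It contains $x^{(j)}(0)$ for every $\gamma$ for which the earlier vectors are independent.

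Replacing $\gamma$ by $\gamma+\eta t^{j-1}v$ preserves $U_\gamma$. It changes the coefficient of $t^j$ in $x$ by
$$\eta\, e(e-1)\gamma(0)^{e-2}\gamma'(0)v+O(\eta^2).$$
Hence $\gamma(0)^{e-2}\gamma'(0)\mathbb C^q\subseteq U_\gamma$. Now apply this to the translates $\gamma(t+\cdot)$. The $t$-derivative of each generator of $U_{\gamma(t+\cdot)}$ lies in that space, so the space is constant. It therefore contains every $x(t)$. But a generic curve of degree $N_{q,e}$ passes through $N_{q,e}$ generic points, so the $x(t)$ span $S^e\mathbb C^q$. This contradiction proves the claim. It follows that $\dim P_c=s_c$.

For $i$ in class $c$, set $a_i=\gamma_c(\epsilon\theta_i)$ with distinct scalars $\theta_i$, and let $\epsilon\to0$. The divided differences of $x_c$ at these nodes converge to a basis of $P_c$. The divided difference of order $s_c$ with the $i$-th node doubled uses only the values at the nodes and a vector of $a_i^{e-1}\mathbb C^q$. It converges to $x_c^{(s_c)}(0)/s_c!$.

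Thus the limit of the space in (2) contains the independent spaces $\mathbb C^m\otimes P_c+L_c\otimes Q_c$, of dimensions $(m+q-1)s_c$. Each generic point with $i\notin X$ adds $m$ more dimensions, since $(q-1)k+s\le N_{q,e}$. Semicontinuity gives (2). ∎

This proof assigns a whole number of patterns to each dimension of the loading space. The next theorem removes that restriction.

**Theorem 3.3.** *Let $d\ge4$ and $R\le N/C$. For every $\Lambda$ and generic $A$, the following are equivalent:*

1. *the decomposition (1) is regular;*
2. *the decomposition (1) is locally unique;*
3. $(p-1)\alpha(\Lambda)+R\le N$.

If $p>Cm$, then condition 3 implies $R\le m\alpha\le N/C$, so the equivalence holds for every $R$.

*Proof Sketch.* Only $3\Rightarrow1$ remains. We move most patterns into a hyperplane, which splits the problem into one of degree $d$ and one of degree $d-1$. Each remaining pattern has one tangent direction that can be assigned to either problem. Sets of directions that fit into each problem are described by a matroid. Condition 3 lets us partition the directions using (Union). The full proof is in Appendix A. ∎

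## 4. Global identifiability

**Theorem 4.1.** *For every $\Lambda$ with*
$$(p-1)\alpha(\Lambda)+CR\le N,$$
*the decomposition (1) is unique for generic $A$.*

We deduce this from the following statement, which trades a few variables for uniqueness.

**Proposition 4.2.** *Let $\alpha(\Lambda)\le k$ for an integer $k$, and put $h=200dm$. If $p\ge2h$ and $k(p-h)\le N_{p-h,d}$, then (1) is unique for generic $A$.*

*Proof Sketch.* Suppose the loadings of a second decomposition involve $\tau$ free parameters. Spreading their cost over $h$ variables, we find one coordinate of the patterns that moves in a family of dimension at least $R-\tau/h$. Differentiating three times along this family gives an identity among cubes of linear forms. By (LP), all but $24\tau/h$ terms of each decomposition then pair off. The pairing constrains the second loadings so strongly that $\tau\le192dm\,\tau/h$. Hence $\tau=0$ and all terms pair off. The full proof is in Appendix B. ∎

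*Proof of Theorem 4.1.* If $R<N/p$, use Lemma 2.1 with $\beta=R$, followed by (COV). So assume $R\ge N/p$, which implies $R\ge p$.

Set $k=\lceil(N-CR/2)/p\rceil$. Since $\alpha\le R$ and $CR\le N$, we have $k\ge\alpha$ and $k\ge N/(2p)$. By Lemma 2.1 we may assume $m=\lceil R/k\rceil\le3pR/N$. Then $h=200dm\le600dpR/N\le p/2$, and
$$\frac{pN_{p-h,d}}{p-h}\ge\Big(1-\frac hp\Big)^{d-1}N\ge N-600d(d-1)R\ge N-\frac{CR}2+p\ge kp.$$
So Proposition 4.2 applies. ∎

Since $\alpha\le R\le m\alpha$, Theorem 4.1 and Proposition 3.1 give the threshold.

**Corollary 4.3.** *For every $\Lambda$ and generic $A$, the decomposition (1) is unique if $\alpha\le N/(p-1+Cm)$, and is not unique if $\alpha>N/p$. For fixed $d$ and $m=o(p)$, the ratio of these bounds tends to one. Both conclusions also hold over $\mathbb R$.*

**Remark 4.4.** The loadings must be fixed before the patterns are chosen. Take generic $A$ with $R=N_{p,d-1}+m$, and let $u$ be the last basis vector of $V$. Let the rows of $\Lambda$ be a basis of the relations among the polynomials $\partial_u(a_i^d)$. Any $m$ columns of $\Lambda$ are independent, so $\alpha=R/m$. For $m=2d$ and large $p$, the inequality of Theorem 4.1 holds. Yet $T$ does not involve $u$, so rescaling the last row of $A$ gives other decompositions.

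## 5. Identifiability of cICA

In the notation of [WMS24], the background and foreground cumulants are
$$\kappa_4(\mathbf y)=\sum_{i=1}^r\lambda_i\mathbf a_i^{\otimes4},\qquad\kappa_4(\mathbf x)=\sum_{i=1}^r\lambda_i'\mathbf a_i^{\otimes4}+\sum_{j=1}^\ell\nu_j\mathbf b_j^{\otimes4}.$$
Here the coefficients are scalars, with $\lambda_i,\nu_j\ne0$. The loading vectors are $(\lambda_i,\lambda_i')$ and $(0,\nu_j)$. Let $s$ be the largest number of background patterns with the same ratio $\lambda_i'/\lambda_i$. Then
$$\alpha=\max\Big\{\ell,\ s,\ \frac{r+\ell}2\Big\}.$$

**Corollary 5.1.** *Fix any such coefficients and let the patterns be generic. If $\alpha\le\binom{p+3}4/(p-1+2C)$, then the two cumulants have a unique shortest joint decomposition. They determine $r$, $\ell$, the background patterns, and the foreground patterns, up to order and scale. If $\alpha>\binom{p+3}4/p$, they do not determine the patterns.*

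*Proof.* Apply Corollary 4.3 with $m=2$. The foreground patterns are those whose first loading vanishes. ∎

**Example 5.2.** Several experiments in [WMS24] use $p=30$, where $N=40920$. The bound of [WMS24, Proposition 4.2] is $r+\ell\le1363$. Proposition 3.2 gives local uniqueness for $r+\ell\le2640$, provided $\ell,s\le1320$. Proposition 3.1 rules it out for $r+\ell\ge2641$.

**Example 5.3** (Components in subsets of slices). Let pattern $i$ occur in the contexts $S_i\subseteq[m]$, with generic nonzero loadings there. By (Rado), a set $I$ has rank $\min_{J\subseteq[m]}\big(|J|+\#\{i\in I:S_i\not\subseteq J\}\big)$. Hence
$$\alpha=\max\Big\{1,\ \max_{\emptyset\ne J\subseteq[m]}\frac{\#\{i:S_i\subseteq J\}}{|J|}\Big\}.$$
For $m=o(p)$, the threshold says that each set $J$ of contexts can support about $|J|N/p$ patterns that occur nowhere else. The sets $S_i$ need not be known in advance.

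## 6. Summary

We have shown that the identifiability of a stack of cumulant tensors is controlled by the fractional arboricity of its loadings. The local criterion is exact for $d\ge4$ and $R\le N/C$. The global criterion is asymptotically sharp for $R=o(N)$, and sharp up to a constant factor in general.

Two questions remain. First, our constant $C$ is large, so the global theorem improves on a single context only for large $p$. We have not decided whether $(p-1)\alpha+R<N$ already suffices. Second, our results concern uniqueness, and we give no efficient algorithm that reaches the threshold.

## Appendix A. Detailed proof of Theorem 3.3

Regularity implies local uniqueness, and Proposition 3.1 gives $2\Rightarrow3$. We prove $3\Rightarrow1$. Put $n=p-1$ and $D=N-R$. Condition 3 says that
$$n\,\big|[R]_G\big|\le D\dim G\quad\text{for all subspaces }G\subseteq\mathbb C^m.\tag{3}$$
If $pR\le N$, Proposition 3.2 applies with $k=R$. So assume $pR>N$, which gives $p>C$. By Lemma 2.1 with $\beta=D/n$, we may assume
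$$m=\lceil nR/D\rceil\le3pR/N\le p/(400d^2).$$
Write $V=H\oplus\mathbb Cu$ with $\dim H=n$.

**Lemma A.1.** *Let $e\ge3$, let $Y\subseteq[R]$ satisfy $\Delta:=N_{n,e}-|Y|\ge0$, and let $L\subseteq\mathbb C^m$ be a subspace. There are a subspace $L'\supseteq L$ and a set $X$ with*
$$Y\setminus Y_{L'}\subseteq X\subseteq Y,\qquad(n-1)|X_{L'}|\ge(\Delta-n)\dim(L'/L),$$
*such that the following hold modulo $L$, for generic $a_i\in H$.*

1. *The spaces $\mathbb C^m\otimes a_i^e$ $(i\in Y)$ and $\lambda_i\otimes a_i^{e-1}H$ $(i\in X)$ span a space of dimension $(m-\dim L)|Y|+(n-1)|X|$.*
2. *The vectors $\lambda_i\otimes a_i^{e-1}$ $(i\in X)$ are independent.*

*Proof.* Let $\kappa=\lfloor\Delta/(n-1)\rfloor$, and let $X\subseteq Y$ be a largest union of $\kappa$ sets independent modulo $L$. By (Union), some $L'\supseteq L$ has $|X|\ge|Y\setminus Y_{L'}|+\kappa\dim(L'/L)$. This forces $X\supseteq Y\setminus Y_{L'}$ and $|X_{L'}|=\kappa\dim(L'/L)$. Proposition 3.2 gives the first statement. In particular the spaces $\lambda_i\otimes a_i^{e-1}H$, $i\in X$, are independent modulo $L$, which gives the second. ∎

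### A.1. Dividing the patterns

Put $N_0=N_{n,d}$, and $N_j=N_{p,d-j}$ for $j=1,2,3$. Then $N_0+N_1=N$ and $N_{n,d-1}=N_1-N_2$. Moreover,
$$N_1=\frac{dN}{n+d}\ge\frac{p^3}6,\qquad N_2\le\frac{dN_1}p,\qquad N_3\le\frac{dN_2}p.$$
Partition $[R]$ into $k=\lceil D/n\rceil$ classes. We have $3N_1/(4d)\le k\le N_1/3$.

Let $I$ be the union of the first $x$ classes, and $E$ the union of the other $y=k-x$. Define
$$D_0=N_0-|I|,\qquad D_1=N_1-|E|,\qquad g_0=D_0-(n-1)x,\qquad g_1=D_1-x-(n-1)y.$$
Then $D_0+D_1=D$ and $y-n<g_0+g_1\le y$.

As $x$ runs from $0$ to $k$, the number $g_0$ falls from $N_0$ to at most $k-N_1<0$, in steps of at most $n+m$. Choose $x$ with $2nm\le g_0\le4nm$. Then $y-5nm\le g_1\le y$. The identity $N_1-k=|E|+(n-2)y+g_1$, with $0\le|E|\le my$, gives
$$\frac{N_1}{2p}\le y\le\frac{2N_1}p,\qquad x\ge\frac{N_1}{2d}.$$
Together with the bound on $m$, these imply
$$y\ge500nm,\qquad N_3\le y/4,\qquad m(y+N_2+n)\le x,\qquad m(y+N_2)\le ny/4.\tag{4}$$
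Reserve $y_0=\lceil y/2\rceil$ of the classes in $E$, and call their union $K_0$.

### A.2. The degeneration

We will choose a partition $E=J\sqcup K$ with $K_0\subseteq K$. Take $a_i$ generic in $H$ for $i\in I\cup J$, and generic in $V$ for $i\in K$. For $i\in J$, replace $a_i$ by $b_i=a_i+\epsilon^2u$. Apply the isomorphism
$$S^dV\to S^dH\oplus S^{d-1}V,\qquad f\mapsto(\epsilon^3f|_{u=0},\ \partial_uf),$$
and let $\epsilon\to0$. The limit of the sum of the tangent spaces contains the direct sum of
$$\mathcal H_0+\operatorname{Span}\{\lambda_i\otimes a_i^d:i\in J\}\quad\text{and}\quad\mathcal H_1+\operatorname{Span}\{\lambda_i\otimes a_i^{d-1}:i\in I\},\tag{5}$$
where
$$\mathcal H_0=\sum_{i\in I}\big(\mathbb C^m\otimes a_i^d+\lambda_i\otimes a_i^{d-1}H\big),$$
$$\mathcal H_1=\sum_{i\in E}\mathbb C^m\otimes a_i^{d-1}+\sum_{i\in J}\lambda_i\otimes a_i^{d-2}H+\sum_{i\in K}\lambda_i\otimes a_i^{d-2}V.$$

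For $i\in I$ this is immediate. For $i\in K$, use $\partial_u(a_i^{d-1}V)=a_i^{d-2}V$. For $i\in J$, divide the images of $b_i^d$ and $b_i^{d-1}H$ by $\epsilon^2$, and divide the image of $b_i^d-d\epsilon^2b_i^{d-1}u$ by $\epsilon^3$. The last of these tends to $(a_i^d,0)$.

For $X\subseteq E$, put $w(X)=(n-1)|X|+|X\cap K|$. It suffices to make the dimensions in (5) at least
$$(m+n-1)|I|+|J|\qquad\text{and}\qquad m|E|+w(E)+|I|,\tag{6}$$
since these add up to $(m+n)R$.

### A.3. Choosing the partition

Since $g_0\ge0$, Proposition 3.2 gives $\dim\mathcal H_0=(m+n-1)|I|$. Define a matroid $M_0$ on $E$ as follows. Elements of $K_0$ are loops. Every other element $i$ is represented by $\lambda_i\otimes a_i^d$ modulo $\mathcal H_0$, with $a_i\in H$ generic.

By Lemma A.1 with $Y=I$ and $e=d$, every subspace $L$ has some $L'\supseteq L$ with
$$\dim(\mathcal H_0+L\otimes S^dH)-\dim\mathcal H_0\ge f_0(L,L'):=D_0\dim L'-n\dim(L'/L)-(n-1)|I_{L'}|.$$
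So (Rado) bounds the rank function of $M_0$ by
$$r_0(X)\ge\min_{L\subseteq L'}\big(|X\setminus(K_0\cup X_L)|+f_0(L,L')\big).$$
Note that $f_0(L,L')\ge(g_0-n)\dim L'$.

Next, put
$$f_1(G)=D_1\dim G-|I_G|-(n-1)|E_G|\ge g_1\dim G\ge0.$$
This function is submodular on subspaces. Hence $X\mapsto\min\{f_1(G):X=X_G\}$ is an increasing, submodular, integer-valued set function that vanishes on $\emptyset$. Such a function induces a matroid [Oxl11, §11.1]. In this matroid $M_1$, a set $X\subseteq E$ is independent when $|X_G|\le f_1(G)$ for all $G$, and
$$r_1(X)=\min_G\big(|X\setminus X_G|+f_1(G)\big).$$

We claim that $r_0(X)+r_1(X)\ge|X|$ for all $X\subseteq E$. It suffices to check, for all $L\subseteq L'$ and $G$, that
$$|(K_0)_G\cup E_{L\cap G}|\le f_0(L,L')+f_1(G).\tag{7}$$
If $L=L'=G$, this is exactly (3).

Otherwise, let $j=\dim(L\cap G)$. At least one of $\dim L'$ and $\dim G$ exceeds $j$, so $j\le m-1$. The left side of (7) is at most $y_0\dim G+(y-y_0)j$. Thus the right side minus the left is at least
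$$(g_0+g_1-n-y)j+\min(g_0-n,\ g_1-y_0)\ge-2n(m-1)+(2nm-n)\ge0.$$
Here $g_1-y_0\ge2nm$ follows from (4). This proves the claim.

By (Union), we have $E=J\sqcup K$ with $J$ independent in $M_0$ and $K$ independent in $M_1$. The first property gives $K_0\subseteq K$ and the first dimension in (6). The second says that
$$|I_G|+w(E_G)\le D_1\dim G\quad\text{for all }G.\tag{8}$$

### A.4. The second dimension

By (Rado), it suffices to prove
$$\dim(\mathcal H_1+L\otimes S^{d-1}H)\ge m|E|+w(E)+|I_L|\tag{9}$$
for the finitely many subspaces $L$ spanned by loadings, including $L=0$. We bound separately the image of the left-hand space modulo $L$ and its intersection with $L\otimes S^{d-1}V$.

For the image, specialize all $a_i$, $i\in E$, to generic points of $H$. Apply Lemma A.1 with $Y=E$ and $e=d-1$, so that $\Delta=D_1-N_2\ge x-N_2\ge0$. Its second statement shows that the vectors $\lambda_i\otimes a_i^{d-2}u$, $i\in X\cap K$, contribute independently. Writing $l=\dim L$ and $l'=\dim L'$, the image has dimension at least
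$$(m-l)|E|+w(E)-w(E_{L'})+(D_1-N_2-n)(l'-l).$$
The intersection has dimension $lN_1-\sigma$ for some $0\le\sigma\le lN_2$. So (9) follows from
$$|I_L|+w(E_{L'})+(N_2+n)(l'-l)+\sigma\le D_1l'.\tag{10}$$
We verify this in three cases, using $x+ny\le D_1+y$.

*Case 1: $L'\ne L$.* Then $|I_L|+w(E_{L'})\le x(l'-1)+nyl'\le D_1l'+my-x$. The other terms total at most $m(N_2+n)$, so (4) gives (10).

*Case 2: $L'=L$, and at least $N_3$ reserved classes contain a basis of $L$.* The map $\partial_u$ has kernel $S^{d-1}H$ on $S^{d-1}V$. It sends $a_i^{d-2}V$ onto $a_i^{d-3}V$ for $i\in K$. The spaces $\lambda_i\otimes a_i^{d-3}V$ from these bases span $L\otimes S^{d-2}V$. To see this, specialize the points in each class to a single generic point, and note that $N_3$ generic powers span $S^{d-3}V$. Hence $\sigma=0$, and (10) is (8).

*Case 3: $L'=L$, and fewer than $N_3$ reserved classes contain a basis of $L$.* Then $|E_L|\le yl-(y_0-N_3)\le yl-y/4$. The left side of (10) is at most $D_1l+my-ny/4+mN_2$, and (4) applies.

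This proves (6), and semicontinuity gives regularity for generic $A$. ∎

## Appendix B. Detailed proof of Proposition 4.2

Put $p_0=p-h$, so that $p_0\ge h$. Note that $R\le km\le N$.

**Lemma B.1.** *Let $q\ge p_0$. Then $2k\le N_{q,d-1}$, and for generic $a_i,v_i\in\mathbb C^q$:*

1. *the spaces $\lambda_i\otimes a_i^{d-1}\mathbb C^q$ are independent;*
2. *the $2R$ vectors $\lambda_i\otimes a_i^{d-1}$ and $\lambda_i\otimes a_i^{d-2}v_i$ are independent.*

*Proof.* The ratio $N_{q,d}/q$ increases with $q$, so $kq\le N_{q,d}$. Hence $N_{q,d-1}\ge dkq/(q+d-1)\ge2k$.

Partition $[R]$ into $k$ classes, and specialize $(a_i,v_i)$ to be constant on each class. The first statement then follows from (AH).

For the second, we need $k$ independent pairs $a^{d-1},a^{d-2}v$. At each stage, the span of the pairs already chosen has codimension at least two. Take two independent functionals that vanish on it, viewed as forms $f_1,f_2$ in $a$. Since $f_1/f_2$ is nonconstant, it has a nonzero derivative at some $a$ in some direction $v$. That pair adds two dimensions. ∎

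### B.1. The family of second decompositions

Let $\Bbbk\subset\mathbb C$ be the algebraic closure of the field generated by the entries of $\Lambda$. The matrices $A$ for which uniqueness fails form a constructible set defined over $\Bbbk$. So it suffices to treat $A$ whose entries are algebraically independent over $\Bbbk$.

Suppose $T=\sum_{j=1}^R\mu_j\otimes b_j^d$, where $b_j=0$ is allowed. Rescale so that each $\mu_j$ has an entry equal to one. Let $\mathbb K$ be the algebraic closure of $\Bbbk(\mu_1,\dots,\mu_R)$, and set
$$\tau=\operatorname{trdeg}_{\Bbbk}\mathbb K,\qquad c=\lfloor\tau/h\rfloor.$$
Write $(\nu_i,z_i)=(\lambda_i,a_i)$ and $(\nu_{R+j},z_{R+j})=(-\mu_j,b_j)$. Then
$$\sum_{l=1}^{2R}\nu_l\otimes z_l^d=0.\tag{11}$$

With the $\nu_l$ fixed, (11) defines a variety of $p\times2R$ matrices. Let $\mathcal Z$ be an irreducible component containing our matrix. It is defined over $\mathbb K$, and it is invariant under the connected group $GL_p$.

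We will show that, after renumbering the $b_j$,
$$z_i\wedge z_{R+i}=0\quad\text{on }\mathcal Z,\text{ for all }i\in[R].\tag{12}$$
This gives $b_i\in\mathbb Ca_i$. Since the $a_i^d$ are independent, the two decompositions then coincide.

To prove (12), replace our matrix by a generic point of $\mathcal Z$ over the countable field $\mathbb K$. The new $A$ specializes to the old one, so its entries remain algebraically independent over $\Bbbk$. In particular, Lemma B.1 applies to its first $q$ rows for $p_0\le q\le p$.

### B.2. A row with many free parameters

Let $\delta(q)$ be the transcendence degree over $\mathbb K$ of the first $q$ rows of the matrix. Then $\delta(p)\ge Rp-\tau$.

Restrict (11) to the first $p_0$ rows, and regard it as a system of equations for $A$. By Lemma B.1(1), its Jacobian is injective. Those rows of $A$ are therefore algebraic over the field generated by $\mathbb K$ and the first $p_0$ coordinates of the $b_j$. Hence $\delta(p_0)\le Rp_0$.

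It follows that some $q$ with $p_0<q\le p$ satisfies
$$\delta(q)-\delta(q-1)\ge R-c.$$
Discard the later rows. From now on $V=\mathbb C^q$, and $u$ is its last basis vector. Our matrix is a generic point of the closure $\mathcal Z_q$ of the projection of $\mathcal Z$. This variety is irreducible and $GL_q$-invariant.

Write $z_l=\bar z_l+t_lu$, where $t\in\mathbb C^{2R}$ is the last row. Let $Z$ be the smallest variety containing $t$ that is defined over the algebraic closure of $\mathbb K(\bar z_1,\dots,\bar z_{2R})$. It is smooth at $t$, and its tangent space $\Theta$ there has dimension at least $R-c$. The map
$$\Phi(s)=\sum_l\nu_l\otimes(\bar z_l+s_lu)^d$$
vanishes on $Z$. Its coefficient of $u$ shows that $Z$ lies in the linear space
$$\mathcal R=\Big\{s:\sum_ls_l\,\nu_l\otimes\bar z_l^{d-1}=0\Big\}.$$
By Lemma B.1(2) in dimension $q-1$, we have $\dim\mathcal R\le R$.

Put $w_l=\nu_l\otimes z_l^{d-1}$, and let $W$ be the span of all the $w_l$. Differentiating $\Phi$ and dividing by $u$ gives
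$$\sum_l\rho_lw_l=0\quad\text{for all }\rho\in\Theta.\tag{13}$$
In particular, $\dim W\le R+c$. We need two further facts.

**(a)** *The relations among $w_{R+1},\dots,w_{2R}$ form a space of dimension at most $c$.*

Let $W'$ be their span. A tangent vector to $\mathcal Z_q$ satisfies $\sum_lw_l\dot z_l=0$, so $\sum_{i\le R}w_i\dot z_i\in V\cdot W'$. The projection of the tangent space to the first $R$ columns has dimension $\operatorname{trdeg}_{\mathbb K}A\ge Rq-\tau$. By Lemma B.1(1), it injects into $V\cdot W'$. Hence $\dim W'\ge R-\tau/q$. Since $q\ge h$, this proves (a).

Call $i\in[R]$ *bad* if $\lambda_i\otimes a_i^{d-3}u^2\in W$, and *good* otherwise.

**(b)** *At most $c$ indices are bad.*

For bad $i$, the containment holds at the generic point of $\mathcal Z_q$. It therefore holds wherever $\dim W$ is maximal, and in particular on the $GL_q$-orbit of our matrix. Thus $\lambda_i\otimes a_i^{d-3}v^2\in W$ for every $v\in V$. Polarizing gives $\lambda_i\otimes a_i^{d-2}V\subseteq W$. By Lemma B.1(2), $\dim W$ is at least $R$ plus the number of bad indices. This proves (b).

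### B.3. Pairing the terms

Choose a linear functional $F$ on $\mathbb C^m\otimes S^dV$ that vanishes on $uW$ and is nonzero on $\lambda_i\otimes a_i^{d-3}u^3$ for every good $i$. Then
$$F(\Phi(t+s))=\sum_l(\eta_ls_l^2+\kappa_ls_l^3)+O(\|s\|^4),$$
where $\kappa_i\ne0$ for every good $i$.

Each $\rho\in\Theta$ is tangent to an analytic curve $t+\epsilon\rho+\epsilon^2\rho'+\cdots$ in $Z$. Since $Z\subseteq\mathcal R$, we have $\rho'\in\mathcal R$. The coefficients of $\epsilon^2$ and $\epsilon^3$ in $F\circ\Phi$ give
$$\sum_l\eta_l\rho_l^2=0,\qquad2\sum_l\eta_l\rho_l\rho_l'+\sum_l\kappa_l\rho_l^3=0.\tag{14}$$
Let $\Theta_0$ be the subspace of $\Theta$ orthogonal to $\mathcal R$ under the bilinear form $\sum_l\eta_l\rho_l\rho_l'$. By the first identity, this form vanishes on $\Theta\times\Theta$. Hence
$$\dim\Theta_0\ge\dim\Theta-\dim(\mathcal R/\Theta)\ge R-2c.$$
Regard the coordinates $\rho_l$ as linear forms on $\Theta_0$. The second identity in (14) becomes
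$$\sum_{l=1}^{2R}\kappa_l\,\rho_l^{\otimes3}=0.\tag{15}$$
By (13) and (a), the forms $\rho_1,\dots,\rho_R$ span a space of dimension at least $R-3c$. By (b), there is a set $G$ of at least $R-4c$ good indices whose forms are independent.

Partition the nonzero terms of (15) into minimal sets with sum zero. Such a set $P$ cannot split into two families with independent spans, and its span has dimension at most $|P|-1$. So (LP) gives
$$|P|\ge3|P\cap G|-1.$$
Consequently $|P|\ge\frac52|P\cap G|$, unless $P$ is a pair with exactly one element in $G$. If there are $g$ such pairs, then $2R\ge2g+\frac52(|G|-g)$, so $g\ge R-20c$. At most $4c$ of these pairs have both elements in $[R]$.

Renumber the $b_j$. We obtain a set $M\subseteq G$ such that $\rho_{R+i}$ is a nonzero multiple of $\rho_i$ for each $i\in M$, and
$$\omega:=R-|M|\le24c.$$
Let $U$ be the span of the $2\omega$ unpaired vectors $w_i,w_{R+i}$ with $i\in[R]\setminus M$. For $i\in M$, choose $\rho\in\Theta_0$ with $\rho_i=1$ and with its other coordinates in $M$ equal to zero. Then (13) gives
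$$\lambda_i\otimes a_i^{d-1}\in U+\mathbb C\,\mu_i\otimes b_i^{d-1}\qquad(i\in M).\tag{16}$$

If $c=0$, then $M=[R]$ and $U=0$. So $a_i$ and $b_i$ are proportional in their first $q$ coordinates. This holds throughout $\mathcal Z$, and $GL_p$-invariance gives (12). It remains to rule out $c\ge1$.

### B.4. Bounding the freedom of the second loadings

We show that (16) implies
$$\tau\le8dm\omega.\tag{17}$$
For $c\ge1$, this gives the contradiction $hc\le\tau\le192dmc<hc$.

Let $\mathbb F$ be generated over $\Bbbk$ by the $a_i,b_i,\mu_i$ with $i\notin M$. The space $U$ is defined over $\mathbb F$. The vectors $a_i$, $i\in M$, have joint transcendence degree at least $q|M|-\omega(q+m)$ over $\mathbb F$. Call $i\in M$ *typical* if
$$\operatorname{trdeg}_{\mathbb F}a_i\ge q-\frac q{4d}.$$
By subadditivity and $m\le q/(4d)$, at most $(4d+1)\omega$ indices in $M$ are not typical.

For typical $i$, consider the linear space
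$$\Gamma_i=\{f\in S^{d-1}V:\ \lambda_i\otimes f\in U+\mu_i\otimes S^{d-1}V\}.$$
The cone $\{a:a^{d-1}\in\Gamma_i\}$ is defined over $\mathbb F(\mu_i)$, and it contains $a_i$ by (16). Its dimension $q'$ is therefore at least $q-q/(4d)-m\ge q(1-\frac1{2d})$. Some linear projection maps this cone dominantly to $\mathbb C^{q'}$. Hence
$$\dim\Gamma_i\ge N_{q',d-1}\ge\Big(1-\frac1{2d}\Big)^{d-1}N_{q,d-1}\ge k.\tag{18}$$

Now build a subspace $L\subseteq\mathbb C^m$, starting from zero. While some typical $i$ has $\lambda_i\notin L+\mathbb C\mu_i$, add both $\lambda_i$ and $\mu_i$ to $L$.

Each step increases $\dim\big(U\cap(L\otimes S^{d-1}V)\big)$ by at least $k$. Indeed, take a functional on $\mathbb C^m$ that vanishes on $\mu_i$ and on the old $L$, and equals one on $\lambda_i$. Contraction with it kills the old intersection and maps the new intersection onto a space containing $\Gamma_i$. The increase then follows from (18).

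Since $\dim U\le2\omega$, the process stops after at most $2\omega/k$ steps. Thus $\dim L\le4\omega/k$. At the end, every typical $i$ satisfies
$$\lambda_i\in L\qquad\text{or}\qquad\mu_i\in L+\mathbb C\lambda_i.$$
Because $\alpha\le k$, the first alternative holds for at most $k\dim L\le4\omega$ indices.

Adjoin to $\Bbbk$ the vectors $\mu_i$ for the following indices:

- the $\omega$ indices outside $M$;
- the at most $(4d+1)\omega$ indices in $M$ that are not typical;
- the at most $2\omega$ indices used to build $L$;
- the at most $4\omega$ indices with $\lambda_i\in L$.

The resulting field has transcendence degree at most $(4d+8)m\omega$, and $L$ is defined over it. Each remaining $\mu_i$ lies in $L+\mathbb C\lambda_i$ and has an entry equal to one. It therefore adds at most $\dim L$ to the transcendence degree. Using $R\le km$ and $d\ge3$, we obtain
$$\tau\le(4d+8)m\omega+R\dim L\le(4d+12)m\omega\le8dm\omega.$$
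This proves (17). Hence $c=0$, and (12) holds. ∎
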